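\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}

\title{On the Existence of Closed Forms for the Whittle Index of
  Hidden Markov Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study a restless arm whose positively correlated two-state chain
  is seen through a binary signal that can err in both
  directions. Meshram, Manjunath and Gopalan calculated its index for
  the class of threshold policies on some intervals of beliefs, and
  left the other beliefs to value iteration. We ask at which beliefs a
  closed form exists.

  We first write this index, for every belief and discount factor, as
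  an ordered product of $2\times2$ matrices over the cycles of the
  belief process. We then find a compact set $\Sigma$, independent of
  the discount factor, such that the index is locally a ratio of affine
  functions off $\Sigma$ and has corners that are dense in
  $\Sigma$. This set always has positive Hausdorff dimension. It either
  has measure zero or contains an interval, and one explicit inequality
  decides which. For a symmetric arm with switching probability $p$ and
  error probability $\epsilon$, it contains an interval exactly when
  $p<\epsilon(1-\epsilon)$. The index is the Whittle index whenever the
  optimal policies are of threshold type, which we verify when the
  discount factor times the correlation is at most $1/2$. With no such
  condition, we show that the Whittle index never consists of countably
  many differentiable pieces.
\end{abstract}

\section{Introduction}
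\label{sec:intro}

Whittle's policy \cite{Whittle88} for a restless multi-armed bandit
assigns a number to the state of each arm and samples the arm with the
largest number. In the hidden Markov bandit of \cite{MMG}, the sampler
sees only a noisy signal from the sampled arm, and the index is a
function of a belief in $[0,1]$. This paper is about what kind of
function it is. We start with the calculation that prompts the
question.

\subsection{Motivation}

Section V of \cite{MMG} treats a positively correlated Gilbert--Elliott
channel on which a transmission can fail in the good state and succeed
in the bad one. The beliefs are divided into five regions
$A_1,\dots,A_5$. Expressions for the index are given on the outer
regions and on parts of $A_2$. On the rest of $A_2$, and on all of
$A_3$, the index is computed numerically.

One could hope that a finer division would finish the calculation. When
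sampling reveals the state, countably many intervals are enough
\cite{LiuZhao10}. With a noisy signal there are two other
possibilities. The process of subdividing may never end and yet cover
almost every belief. Or there may be a whole interval on no part of
which a smooth formula is valid. We show that countably many pieces are
never enough, and that both of the other possibilities occur among the
arms simulated in \cite{MMG}.

\subsection{Literature Overview}

In \cite{MMG}, threshold optimality for these arms is proved when the
correlation is at most $1/5$, and is conjectured in general. Much of
the later work concerns one-sided errors, where a success reveals the
state. For that model Liu, Weber and Zhang \cite{LWZ} prove threshold
optimality and indexability under bounds on the discount factor, and
they approximate the index. Ni\~no-Mora \cite{NM26} studies the
marginal productivity index of \cite{NM20} for the same model. He
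obtains explicit expressions in several ranges of thresholds and
numerical schemes in the remaining range, whose itineraries he relates
to Christoffel and Sturmian words.

The closest precedent for our question is the work of Dance and
Silander \cite{DS19} on Kalman filter bandits. They express the index
as a ratio of series along mechanical words, prove that it is
continuous and monotone, and observe cusps in a plot of it. Their state
moves deterministically, as does the belief between successes in the
one-sided model. With two-sided errors the belief branches at every
sample and is never reset, so these descriptions are not available. We
know of no earlier determination of the singularities of the index in
this case.

If the arm is always sampled, the stationary law of the belief is
Blackwell's measure \cite{Blackwell57}. Its support is a Cantor set or
an interval according to whether two images overlap; see Han and Marcus
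\cite{HanMarcus07} for the symmetric channel. The inequality in our
dichotomy turns out to be this overlap condition, although the
controlled belief has a third update map and its threshold varies.

Several of our tools have classical models. Products over periodic
orbits are familiar from kneading theory \cite{MT88}. A belief that
stays away from the threshold gives a finite automaton, as in Rabin
\cite{Rabin63} and Sondik \cite{Sondik78}. For deterministic piecewise
contractions, finite behavior for almost every choice of break points
is proved in \cite{NPR14}. The density in Section~\ref{sec:size} comes
from the method of dual maps for continued fractions
\cite{Schweiger95}.

\subsection{Summary of the Contributions}

Let $W$ be the index for the class of threshold policies, which is the
quantity calculated in \cite[Sec.~V]{MMG}. The first three results hold
for every arm treated there and every discount factor.
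Theorem~\ref{thm:product} gives one product formula for $W$ on all five
regions, together with the change of slope at every point.
Theorem~\ref{thm:corners} identifies the set $\Sigma$ of beliefs near
which $W$ has no closed form. The difficulty is that different cycles
can bend $W$ in opposite directions at the same belief. We use time
reversal and Faltings's theorem to find enough beliefs where this does
not happen, and so need no genericity assumption.
Theorem~\ref{thm:size} shows that $\Sigma$ is either a null set or
contains an interval, and locates the transition exactly.

Theorem~\ref{thm:whittle} relates $W$ to the Whittle index. The two
agree everywhere if the optimal policies are of threshold type. They
agree on two intervals without this assumption, and that is enough to
rule out a closed form for every arm and every discount factor.

\section{Model Description and Preliminaries}
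\label{sec:model}

We use the arm and the notation of \cite[Sec.~V]{MMG}. The state is $0$
or $1$. From state $i$ the arm moves to state $0$ with probability
$\mu_i$, whether or not it is sampled. Sampling in state $i$ gives the
signal $1$ with probability $\rho_i$ and earns $\rho_i$. Not sampling
gives no signal and earns the subsidy $\eta$. The discount factor is
$\beta\in(0,1)$, and throughout
\[
  0<\mu_1<\mu_0<1,\qquad 0<\rho_0<\rho_1<1 .
\]

The belief $\pi$ is the probability of state $0$. Put
$v_\pi=(\pi,1-\pi)^T$, $\one=(1,1)^T$, $r=(\rho_0,\rho_1)^T$ and
$\rho(\pi)=r^Tv_\pi$. We record each slot by a letter: $0$ or $1$ for
the signal, and $2$ if the arm is not sampled. Let
\[
  M_2=\begin{pmatrix}\mu_0&\mu_1\\1-\mu_0&1-\mu_1\end{pmatrix},\qquad
  M_1=M_2\diag(\rho_0,\rho_1),
\]
and $M_0=M_2-M_1$. The belief updates $\gamma_i$ are given by
$M_iv_\pi=p_i(\pi)v_{\gamma_i(\pi)}$, where $p_1=\rho$, $p_0=1-\rho$
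and $p_2=1$. With
\[
  Tf(\pi)=p_0(\pi)f(\gamma_0(\pi))+p_1(\pi)f(\gamma_1(\pi)),
\]
the value function satisfies $V=\max\{V_S,V_{NS}\}$, where
\begin{equation}
  V_S=\rho+\beta\,TV,\qquad V_{NS}=\eta+\beta\,V\circ\gamma_2 .
  \label{eq:dp}
\end{equation}
The function $V$ and its value iterates are convex in $\pi$
\cite[Lemma~2]{MMG}. The arm is indexable if the sets
$\mathcal P(\eta)=\{\pi:V_S\le V_{NS}\}$ increase from $\emptyset$ to
$[0,1]$ with $\eta$. We take the expression in \cite[Def.~3]{MMG},
\[
  W^*(\pi)=\inf\{\eta:V_S(\pi,\eta)=V_{NS}(\pi,\eta)\},
\]
as the definition of the Whittle index for every arm.

For a word $w=w_1\cdots w_n$ let $M_w=M_{w_n}\cdots M_{w_1}$,
$\gamma_w=\gamma_{w_n}\circ\cdots\circ\gamma_{w_1}$ and
$p_w(\pi)=\one^TM_wv_\pi$. Then
\begin{equation}
  \gamma_w'(\pi)=\det M_w/p_w(\pi)^2>0 .
  \label{eq:deriv}
\end{equation}
Each $\gamma_i$ maps $[0,1]$ onto $[\mu_1,\mu_0]$, and
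$\gamma_1<\gamma_2<\gamma_0$ on $(0,1)$. Let $d$ be the distance
between log-odds. The matrices are positive, so the $\gamma_i$ contract
$d$ by a common factor $\tau<1$ \cite{Birkhoff57}. Hence for nonempty
$w$ the map $\gamma_w$ has a unique fixed point $\fix(w)$, and
$\gamma_w(x)-x$ has the sign of $\fix(w)-x$. Write
\[
  a=\fix(1)\ <\ s=\fix(2)\ <\ b=\fix(0).
\]
These are $\gamma_{1,\infty},\gamma_{2,\infty},\gamma_{0,\infty}$ in
\cite{MMG}, where $A_2$ runs from $\mu_1$ to $s$ and $A_3$ from $s$ to
$b$. The interval $\Lambda=[a,b]$ is mapped into itself by every
$\gamma_i$, and so contains every $\fix(w)$. Also $\gamma_w(a)>a$
unless all letters of $w$ are $1$.

A \emph{policy} $\phi$ specifies, for each word, whether to sample
next. A word \emph{follows} $\phi$ if each of its letters is $0$ or $1$
exactly when $\phi$ samples after the preceding letters. Since
$M_0+M_1=M_2$,
\begin{equation}
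  \sum_{|w|=n,\ w\text{ follows }\phi}M_w=M_2^n .
  \label{eq:mass}
\end{equation}
Let $L(\phi)=\sum\beta^{|w|}M_w$, summed over the words that follow
$\phi$ and after which $\phi$ samples. The value of $\phi$ at the
belief $\pi$ is
\begin{equation}
  \frac{\eta}{1-\beta}+(r-\eta\one)^TL(\phi)v_\pi .
  \label{eq:value}
\end{equation}
A word is \emph{$(x,\theta)$-admissible} if it follows the policy that
samples after $u$ exactly when $\gamma_u(x)\le\theta$. This is the
policy with threshold $\theta$, started at $x$.

Let $\phi^S_\theta$ sample in the first slot, and let
$\phi^{NS}_\theta$ not do so. After a nonempty word $u$, let both
sample exactly when $\gamma_u(\theta)\le\theta$, that is, when
$\fix(u)\le\theta$.

\begin{definition}[Index for the class of threshold policies]
  Put $F(\theta)=L(\phi^S_\theta)-L(\phi^{NS}_\theta)$ and
  \[
    W(\theta)=\frac{r^TF(\theta)v_\theta}{\one^TF(\theta)v_\theta}.
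  \]
\end{definition}

By \eqref{eq:value}, $W(\theta)$ is the subsidy at which the two
policies have the same value at $\theta$. It is the marginal
productivity index in the terminology of \cite{NM20}.
Theorem~\ref{thm:product} shows that the denominator is positive.

The following lemma expresses the reversibility of a two-state
chain. The proofs of all lemmas are in the Appendix.

\begin{lemma}
  \label{lem:reverse}
  There is an inner product on $\mathbb R^2$, with coefficients in
  $\mathbb Q(\mu_0,\mu_1)$, for which $M_0,M_1,M_2$ are self-adjoint
  and $\langle v_x,v_y\rangle>0$ for all $x,y\in\Lambda$.
\end{lemma}

{\em Notation.} The reversal of $w$ is $\tilde w$, so that
$M_{\tilde w}$ is the adjoint of $M_w$. Powers of letters denote
repetition, and powers of maps denote iteration. The norm $\|M\|$ is
the sum of the absolute values of the entries. A \emph{corner} is a
point where the two one-sided derivatives exist and differ.

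\section{A Product Formula for the Index}
\label{sec:product}

We follow $F(\theta)$ as the threshold increases. To control its
variation we need to know that all threshold policies together produce
few more words than a single policy does. Let $\mathcal W_n$ be the set
of words of length $n$ that are $(x,\theta)$-admissible for some
$x,\theta\in\Lambda$.

\begin{lemma}
  \label{lem:few}
  For each $\epsilon>0$ there is a constant $C$ with the following
  property. For every $n$ there is a set of at most $Ce^{\epsilon n}$
  policies such that each word in $\mathcal W_n$ follows one of them.
\end{lemma}

With \eqref{eq:mass} this gives, for every $\beta<1$,
\begin{equation}
  \sum_n\beta^n\sum_{w\in\mathcal W_n}\|M_w\|<\infty .
  \label{eq:summable}
\end{equation}

A \emph{cycle at $\theta$} is a nonempty word $w$ that follows
$\phi^S_\theta$ or $\phi^{NS}_\theta$, satisfies
$\gamma_w(\theta)=\theta$, and has no shorter nonempty prefix that
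fixes $\theta$. Let $R_S(\theta)$ be the sum of $\beta^{|w|}M_w$ over
the cycles at $\theta$ that begin with $0$ or $1$. Let
$R_{NS}(\theta)$ be the same sum over those that begin with $2$.

\begin{lemma}
  \label{lem:jump}
  \begin{enumerate}
  \item $F$ is right-continuous, has bounded variation, and equals
    $F(0)$ plus the sum of its jumps. It is the identity $I$ on
    $[0,a)$ and on $[b,1]$. It is continuous in $\beta\in[0,1)$,
    uniformly in $\theta$.
  \item $\sum_\theta(\|R_S(\theta)\|+\|R_{NS}(\theta)\|)<\infty$.
  \item For $j\in\{S,NS\}$ we have
    $R_j(\theta)v_\theta=\alpha_jv_\theta$ with
    $0\le\alpha_j\le\beta$, and $\alpha_j>0$ if $R_j(\theta)\ne0$. The
    other eigenvalue $\alpha_j'$ lies in $[0,\tau\alpha_j]$.
  \item $F(\theta)=F(\theta-)E(\theta)$, where
    \[
      E(\theta)=(I-R_S(\theta))^{-1}(I-R_{NS}(\theta)).
    \]
  \end{enumerate}
\end{lemma}

Our first main result is the following.

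\begin{theorem}[Product over cycles]
  \label{thm:product}
  For every $\theta\in[0,1]$,
  \begin{equation}
    F(\theta)=\prod_{t\le\theta}(I-R_S(t))^{-1}(I-R_{NS}(t)).
    \label{eq:product}
  \end{equation}
  The product runs over the countably many $t$ that carry a cycle, in
  increasing order from left to right, and converges absolutely. We
  have $\one^TF(\theta)v_\theta>0$. The function $W$ is continuous and
  strictly decreasing, and equals $\rho$ outside $(a,b)$. At every
  $\theta\in(0,1)$ it has nonzero one-sided derivatives, and
  \begin{equation}
    \frac{W'(\theta+)}{W'(\theta-)}
    =\frac{1-\alpha_S}{1-\alpha_S'}\cdot
    \frac{1-\alpha_{NS}'}{1-\alpha_{NS}} .
    \label{eq:slopes}
  \end{equation}
\end{theorem}

\begin{IEEEproof}
  By Lemma~\ref{lem:jump}, $C=\sum_t\|E(t)-I\|$ is finite and
  \[
    F(\theta)=I+\sum_{t\le\theta}F(t-)(E(t)-I).
  \]
  The same identity holds for $F(\theta-)$ with $t<\theta$. Repeated
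  substitution gives
  \[
    F(\theta)=\sum_{k\ge0}\ \sum_{t_1<\dots<t_k\le\theta}
    (E(t_1)-I)\cdots(E(t_k)-I),
  \]
  because the remainder after $k$ steps has norm at most
  $\sup\|F\|\,C^k/k!$. This series is the expansion of
  \eqref{eq:product}. Each factor has determinant
  \begin{equation}
    \det E=\frac{(1-\alpha_{NS})(1-\alpha_{NS}')}
    {(1-\alpha_S)(1-\alpha_S')}>0,
    \label{eq:detE}
  \end{equation}
  and $\sum_t|\det E(t)-1|<\infty$. Thus $\inf_\theta\det F(\theta)>0$,
  and the vector $z(\theta)=F(\theta)v_\theta$ is bounded away from
  zero.

  The function $z$ has bounded variation. Its continuous part is the
  integral of $F(\theta)(1,-1)^T$, and at a jump
  \begin{equation}
    z(t)=\frac{1-\alpha_{NS}}{1-\alpha_S}\,z(t-).
    \label{eq:zjump}
  \end{equation}
  So the jumps do not change the direction of $z$. By the chain rule
  for functions of bounded variation, this direction is continuous and
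  turns clockwise through the total angle
  \[
    \int_0^1\frac{\det F(t)}{|z(t)|^2}\,dt .
  \]
  Since $z(0)=(0,1)^T$ and $z(1)=(1,0)^T$, the angle is a quarter turn
  plus a whole number of turns. It is continuous in $\beta\in[0,1)$ by
  Lemma~\ref{lem:jump} and the lower bound on $|z|$. At $\beta=0$ we
  have $F=I$, and the angle is a quarter turn. It is therefore a
  quarter turn for every $\beta$. Hence $z$ stays in the nonnegative
  quadrant, and $\one^Tz$ is positive and bounded away from zero.

  The same chain rule, applied to $W=r^Tz/\one^Tz$, gives
  \[
    W(\theta)=\rho_1-(\rho_1-\rho_0)\int_0^\theta
    \frac{\det F(t)}{(\one^Tz(t))^2}\,dt .
  \]
  The integrand has positive one-sided limits everywhere. Their ratio,
  found from \eqref{eq:detE} and \eqref{eq:zjump}, is
  \eqref{eq:slopes}. Finally $W=\rho$ where $F=I$, and also at $a$ by
  continuity.
\end{IEEEproof}

\begin{remark}
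  The first factor comes from the cycle $1$ at $a$, and
  $F=(I-\beta M_1)^{-1}$ for $a\le\theta<\min\{\gamma_0(a),s\}$. By the
  time $\theta$ reaches $b$ the factors have multiplied to the
  identity. In particular $W=\rho$ on $A_4=(b,\mu_0)$, which differs
  from the expression printed for that region in \cite{MMG}.
\end{remark}

\section{The Beliefs at Which a Closed Form Exists}
\label{sec:corners}

Let $O(\theta)$ be the set of beliefs that can be reached from $a$
under the threshold $\theta$, that is, the set of $\gamma_w(a)$ with
$w$ an $(a,\theta)$-admissible word.

\begin{definition}[Singular set]
  $\Sigma=\{\theta\in\Lambda:\theta\in\overline{O(\theta)}\}$.
\end{definition}

This set does not depend on $\beta$. It contains $a$, and it contains
$b$ because $\gamma_0^k(a)$ increases to $b$.

The two factors in \eqref{eq:slopes} lie on opposite sides of $1$, so a
cycle need not produce a corner. The next lemma supplies cycles that
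nothing can cancel.

\begin{lemma}
  \label{lem:nocancel}
  Let $u$ be a word with a letter other than $1$. For infinitely many
  $n$, no word that begins with $2$ has the same fixed point as $1^nu$.
\end{lemma}

\begin{theorem}[Closed form off $\Sigma$, corners on $\Sigma$]
  \label{thm:corners}
  \begin{enumerate}
  \item If $\theta\notin\Sigma$, then $F$ is constant near $\theta$,
    and so $W$ is a ratio of two affine functions there. The
    coefficients are rational expressions in
    $\beta,\mu_0,\mu_1,\rho_0,\rho_1$, obtained from a finite linear
    system.
  \item If $\theta\in\Sigma$, then every neighborhood of $\theta$
    contains a corner of $W$.
  \end{enumerate}
  Consequently $\Sigma$ is the closure of the set of corners of $W$.
\end{theorem}

\begin{IEEEproof}
  1) Outside $\Lambda$ we have $F=I$, so let $a<\theta<b$. The set
  $O(\theta)$ contains $a$, and it contains the first $\gamma_0^k(a)$
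  that exceeds $\theta$. Let $\theta_-<\theta<\theta_+$ be the nearest
  points of $\overline{O(\theta)}$ on the two sides. Since this closed
  set misses $\theta$, it is invariant under the updates that the
  threshold $\theta$ allows.

  Let $w$ be a nonempty word that follows $\phi^S_\theta$. We show by
  induction on $|w|$ that $y=\gamma_w(\theta_-)$ lies in
  $\overline{O(\theta)}$ and on the same side of $\theta$ as
  $x=\gamma_w(\theta)$. The first assertion follows from
  $\theta_-<\theta$, the induction hypothesis and invariance. For the
  second, note that $y<x$ and $d(x,y)\le\tau d(\theta_-,\theta)$. If
  $y\ge\theta_+$, then $x>\theta_+$. If $y\le\theta_-$, then $x<\theta$
  and $d(x,\theta)\ge(1-\tau)d(\theta_-,\theta)$. This completes the
  induction. The argument for $\phi^{NS}_\theta$ is symmetric and
  starts from $\theta_+$.

  Let $\mathcal X$ be the set of all $\gamma_w(\theta)$, with $w$
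  nonempty and following either policy. We have shown that $\mathcal X$
  is at a distance $\delta>0$ from $\theta$. If
  $d(\theta',\theta)<\delta/2$, then for all these words
  $\gamma_w(\theta')-\theta'$ has the sign of
  $\gamma_w(\theta)-\theta$. Hence $F(\theta')=F(\theta)$.

  For $x\in\mathcal X$, let $L_x$ be the matrix $L$ of the policy with
  threshold $\theta$ started at $x$. Then
  \[
    L_x=\begin{cases}
      I+\beta(L_{\gamma_0(x)}M_0+L_{\gamma_1(x)}M_1),&x<\theta,\\
      \beta L_{\gamma_2(x)}M_2,&x>\theta .
    \end{cases}
  \]
  Two points of $\mathcal X$ at distance less than $\delta$ are never
  separated by the threshold, so they have the same admissible
  words. Identifying points with the same admissible words thus leaves
  finitely many equations. They have a unique solution, because the
  right side is a $\beta$-contraction for the largest absolute column
  sum. Finally,
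  \[
    F(\theta)=I+\beta(L_{\gamma_0(\theta)}M_0+L_{\gamma_1(\theta)}M_1
    -L_{\gamma_2(\theta)}M_2).
  \]

  2) By \eqref{eq:slopes} and Lemma~\ref{lem:jump}, a point with
  $R_S\ne0$ and $R_{NS}=0$ is a corner. The only cycle at $a$ is $1$,
  so $a$ is a corner.

  Now let $\theta\in\Sigma$, $\theta>a$, and $0<\delta<\theta-a$. Take
  a shortest $(a,\theta)$-admissible word $u$ for which
  $\theta'=\gamma_u(a)$ satisfies $|\theta'-\theta|<\delta$. It has a
  letter other than $1$. Every proper prefix $u'$ of $u$, including the
  empty one, has $|\gamma_{u'}(a)-\theta|\ge\delta$. So
  $\gamma_{u'}(a)-\theta'$ is nonzero and has the sign of
  $\gamma_{u'}(a)-\theta$.

  Put $\theta_n=\fix(1^nu)>a$. Then $\gamma_1^j(\theta_n)<\theta_n$ for
  $1\le j\le n$. As $n\to\infty$ we have $\gamma_1^n(\theta_n)\to a$,
  and therefore
  \[
    \theta_n\to\theta',\qquad
    \gamma_{1^nu'}(\theta_n)\to\gamma_{u'}(a).
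  \]
  It follows that $1^nu$ is a cycle at $\theta_n$ for all large $n$, so
  that $R_S(\theta_n)\ne0$. By Lemma~\ref{lem:nocancel},
  $R_{NS}(\theta_n)=0$ for infinitely many $n$. This gives corners
  within $\delta$ of $\theta$.
\end{IEEEproof}

\begin{remark}
  The theorem makes it unnecessary to agree on what a closed form
  is. If $W$ is merely differentiable on an open interval, then it is a
  ratio of affine functions there.
\end{remark}

\section{The Size of the Singular Set}
\label{sec:size}

Define $\pi_c\in(a,1)$ by
\begin{equation}
  \frac{\pi_c}{1-\pi_c}
  =\frac{\rho_1(1-\rho_0)}{\rho_0(1-\rho_1)}\cdot\frac{a}{1-a}.
  \label{eq:pic}
\end{equation}
Equivalently, $\gamma_1(\pi_c)=\gamma_0(a)$. Thus $\pi_c<b$ says that
$\gamma_1(\Lambda)$ and $\gamma_0(\Lambda)$ overlap. In words, a long
run of failures followed by a success leaves the sampler more
pessimistic than a long run of successes followed by a failure.

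To reach the exact transition we need a measure of length that suits
all three maps at once. For $x\in\Lambda$ put
\[
  h(x)=\int_\Lambda\frac{dy}{\langle v_x,v_y\rangle^2},\qquad
  J_w(x)=\frac{h(\gamma_w(x))\,\gamma_w'(x)}{h(x)} .
\]
These functions are positive and continuous, and
$J_{wu}(x)=J_w(x)J_u(\gamma_w(x))$.

\begin{lemma}
  \label{lem:density}
  On $\Lambda$ we have $J_2<1$. If $\pi_c\ge b$, then $J_0+J_1\le1$,
  with strict inequality if $\pi_c>b$. There is a constant $C$ such
  that the length of $\gamma_w(\Lambda)$ is at most $CJ_w(a)$ for every
  word $w$.
\end{lemma}

\begin{theorem}[A null set or an interval]
  \label{thm:size}
  \begin{enumerate}
  \item If $\pi_c<b$, then $\Sigma\supseteq[\pi_c,b]$.
  \item If $\pi_c\ge b$, then $\Sigma$ has Lebesgue measure zero. If
    $\pi_c>b$, its Hausdorff dimension is less than one.
  \item In every case, $\Sigma\cap(b-\delta,b)$ has positive Hausdorff
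    dimension for each $\delta>0$.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  1) Let $\theta\in[\pi_c,b]$. Then $\gamma_1(\theta)\ge\gamma_0(a)$
  and $\gamma_0(\theta)\ge\theta$, so the images of $[a,\theta]$ under
  $\gamma_0$ and $\gamma_1$ cover $[a,\theta]$. Take $n$ successive
  preimages of $\theta$ in this interval. We get $w\in\{0,1\}^n$ and
  $x\ge a$ with $\gamma_w(x)=\theta$, and the whole path from $x$ lies
  in $[a,\theta]$. The path from $a$ along $w$ lies below that path, so
  $w$ is $(a,\theta)$-admissible. Since
  $d(\gamma_w(a),\theta)\le\tau^nd(a,b)$ and $n$ is arbitrary,
  $\theta\in\Sigma$.

  2) An $(a,\theta)$-admissible word stays admissible, with the same
  end point, when $1^n$ is put in front of it. By looking at the last
  $n$ letters, we see that $O(\theta)$ is covered by the closed
  intervals $\gamma_w(\Lambda)$, where $w$ has length $n$ and is
  $(x,\theta)$-admissible for some $x\in\Lambda$. Hence
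  \begin{equation}
    \Sigma\subseteq\bigcup_{w\in\mathcal W_n}\gamma_w(\Lambda)
    \quad\text{for every }n .
    \label{eq:cover}
  \end{equation}

  Suppose that $\pi_c>b$. By Lemma~\ref{lem:density} and compactness,
  there are $\nu,\kappa\in(0,1)$ with $J_0^\nu+J_1^\nu\le\kappa$ and
  $J_2^\nu\le\kappa$ on $\Lambda$. By induction, the sum of
  $J_w(a)^\nu$ over the words of length $n$ that follow any one policy
  is at most $\kappa^n$. Lemmas~\ref{lem:few} and \ref{lem:density} now
  give
  \[
    \sum_{w\in\mathcal W_n}|\gamma_w(\Lambda)|^\nu
    \le C'e^{\epsilon n}\kappa^n .
  \]
  This tends to zero if $\epsilon$ is small, so the dimension of
  $\Sigma$ is at most $\nu$.

  Suppose next that $\pi_c=b$. Fix $b'<b$ and choose $k$ with
  $\gamma_0^{k-1}(a)>b'$. To cover $\Sigma\cap[a,b']$ in
  \eqref{eq:cover} we need only the words without $k$ consecutive
  zeros. For a fixed policy, regard the $J_i$ as the probabilities of
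  the next letter, and any deficit as the probability of being
  killed. Let $m>0$ be a lower bound for $J_0$ and $1-J_2$. Each step
  yields a zero or kills the process with probability at least $m$. So
  each block of $k$ steps yields $0^k$ or kills the process with
  probability at least $m^k$. The total length of the cover is
  therefore at most
  \[
    C'e^{\epsilon n}(1-m^k)^{\lfloor n/k\rfloor},
  \]
  which tends to zero if $\epsilon$ is small. Now let $b'$ increase to
  $b$.

  3) Let $\mathcal C\subseteq\Lambda$ be the attractor of the two maps
  $\gamma_1$ and $\gamma_{01}$. Their fixed points differ, so high
  iterates of them have disjoint images. Their derivatives are bounded
  below, so $\mathcal C$ has positive dimension
  \cite[Prop.~9.7]{Falconer}. Along a concatenation of the blocks $1$
  and $01$, the belief started at $a$ never exceeds
  $b'=\gamma_0(\gamma_1(b))<b$. Choose $k$ with
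  $\gamma_0^k(a)>\max\{b',b-\delta\}$.

  Let $x\in\mathcal C$ and $\theta=\gamma_0^k(x)$. There are
  concatenations $w$ with $\gamma_w(a)\le x$ and $\gamma_w(a)$
  arbitrarily close to $x$. Along $w0^k$ the belief started at $a$
  never exceeds $\theta$. So these words are $(a,\theta)$-admissible,
  and their end points approach $\theta$. Thus
  $\gamma_0^k(\mathcal C)\subseteq\Sigma\cap(b-\delta,b)$.
\end{IEEEproof}

\subsection{Special case: Symmetric arms}

Let $\mu_0=1-\mu_1$ and $\rho_1=1-\rho_0$, and put
$\ell=\rho_1/\rho_0$. Then $a=1-b$. By \eqref{eq:pic}, $\pi_c<b$ holds
exactly when the odds of $b$ exceed $\ell$. This means that $\gamma_0$
increases the belief whose odds are $\ell$, that is,
\[
  \mu_0\ell^2+\mu_1>\ell(\mu_1\ell^2+\mu_0).
\]
After removing the factor $\ell-1$, this becomes
$\ell>\mu_1(1+\ell)^2$. So $\Sigma$ contains an interval if and only if
\[
  \mu_1<\rho_0(1-\rho_0).
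\]

\section{Consequences for the Whittle Index}
\label{sec:whittle}

Call a subsidy $\eta$ \emph{regular} if $\mathcal P(\eta)$ is empty or
is an interval containing $1$. Regularity of all subsidies is the
threshold property conjectured in \cite{MMG} and assumed in its
Section~V, with ties counted as not sampling. Put
\[
  c=\rho_1-\rho_0,\quad q=\beta(\mu_0-\mu_1),\quad\Delta=V_S-V_{NS}.
\]
In this section derivatives are right derivatives in $\pi$.

\begin{lemma}
  \label{lem:slope}
  For every $\eta$, the function $\sigma=-V'$ is nonincreasing and
  takes values in $[0,c/(1-q)]$. Further, $V_S'\le-c$ and
  \begin{equation}
    \Delta'(\pi)\le-c+q\,[\sigma(\gamma_2(\pi))-\sigma(\gamma_0(\pi))].
    \label{eq:Deltaslope}
  \end{equation}
\end{lemma}

\begin{theorem}[Identification with the Whittle index]
  \label{thm:whittle}
  \begin{enumerate}
  \item If every subsidy is regular, then the arm is indexable and
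    $W^*=W$ on $[0,1]$. This is the case if
    $\beta(\mu_0-\mu_1)\le1/2$.
  \item For every arm and every $\beta$, there is a $\delta>0$ such
    that $W^*=W$ on $[0,s]$ and on $(b-\delta,b]$.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  The function $\Delta$ is continuous in $(\pi,\eta)$. Convexity of $V$
  gives $\Delta\ge\rho-\eta$, with equality at $\pi=0$ and $\pi=1$. For
  $\eta\ge\rho_1$ the function $V$ is constant and
  $\Delta=\rho-\eta$. Hence
  \[
    W^*(\pi)=\min\{\eta:\pi\in\mathcal P(\eta)\}\in[\rho(\pi),\rho_1].
  \]
  We claim that for every regular $\eta$,
  \begin{equation}
    \mathcal P(\eta)=\{\pi:W(\pi)\le\eta\}.
    \label{eq:level}
  \end{equation}
  For $\eta\notin(\rho_0,\rho_1)$ this follows from the facts just
  listed. Otherwise $\mathcal P(\eta)=[\theta,1]$ with $0<\theta<1$ and
  $\Delta(\theta)=0$. The policy with threshold $\theta$ is then
  optimal, so \eqref{eq:value} gives
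  $(r-\eta\one)^TF(\theta)v_\theta=0$. Thus $\eta=W(\theta)$, and
  \eqref{eq:level} follows because $W$ is strictly decreasing.

  1) The first assertion is immediate from \eqref{eq:level}. If
  $q\le1/2$, Lemma~\ref{lem:slope} gives
  $\Delta'\le-c+qc/(1-q)\le0$, so every subsidy is regular.

  2) Let $U=V-\eta/(1-\beta)$, which is nonnegative and
  nonincreasing. If $x\le s$ and $x\in\mathcal P(\eta)$, then
  $U(x)=\beta U(\gamma_2(x))\le\beta U(x)$, so $U(x)=0$. Conversely,
  every zero of $U$ lies in $\mathcal P(\eta)$. Now let $0<\pi\le s$
  and $\eta=W^*(\pi)$. Then $U=0$ on $[\pi,1]$ and
  $V_S(\pi)=\eta/(1-\beta)$. As $V_S$ is strictly decreasing, $U>0$ on
  $[0,\pi)$. Hence $\mathcal P(\eta)=[\pi,1]$, and \eqref{eq:level}
  gives $\eta=W(\pi)$. At $\pi=0$ both indices equal $\rho_1$.

  To treat beliefs near $b$, we first solve \eqref{eq:dp} for
  $\eta=\rho(b)$. We claim that $V=V_0+G$, where
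  \begin{align*}
    V_0(\pi)&=\sum_{k\ge0}\beta^k\rho(\gamma_2^k(\pi)),\\
    G(\pi)&=c\sum_{k\ge0}\beta^k(\gamma_2^k(\pi)-b)^+ .
  \end{align*}
  Here $V_0$ is affine with slope $-c/(1-q)$. For this candidate, the
  two right sides in \eqref{eq:dp} are
  \[
    V_0+\beta\,TG\quad\text{and}\quad
    V_0+c(\pi-b)+\beta\,G\circ\gamma_2 .
  \]
  On $[0,b]$ the terms with $G$ vanish, and the maximum is $V_0$. On
  $(b,1]$ the second expression is $V_0+G$. The first is strictly
  smaller there, because $\gamma_1(\pi)\le\gamma_0(\pi)<\pi$ and $G$ is
  nondecreasing with $G(\pi)>0$. This proves the claim, and shows that
  $\Delta<0$ on $(b,1]$.

  Fix $b'\in(b,1)$ with $\gamma_2(b')<b$. Near $b'$ the function
  $V_0+G$ is affine with slope $-qc/(1-q)$. As $\eta\to\rho(b)$, the
  convex functions $V$ converge uniformly to $V_0+G$, so
  $\sigma(b')\to qc/(1-q)$. For $\pi\le b'$ we have
  $\gamma_0(\pi)\le b'$, and \eqref{eq:Deltaslope} gives
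  \[
    \Delta'(\pi)\le-c+q\Big[\frac{c}{1-q}-\sigma(b')\Big]
    \longrightarrow-c(1-q).
  \]
  So for all $\eta$ in an open interval around $\rho(b)$, the function
  $\Delta$ is decreasing on $[0,b']$ and negative on $[b',1]$. These
  subsidies are regular. If $\pi$ is close to $b$, both $\rho(\pi)$ and
  $W(\pi)$ lie in that interval. Using \eqref{eq:level} at
  $\eta=W(\pi)$ gives $\rho(\pi)\le W^*(\pi)\le W(\pi)$. So $W^*(\pi)$
  is regular as well, and \eqref{eq:level} gives $W(\pi)\le W^*(\pi)$.
\end{IEEEproof}

We can now answer the question of Section~\ref{sec:intro}.

\begin{corollary}
  \label{cor:answer}
  For every arm and every $\beta\in(0,1)$, the following hold.
  \begin{enumerate}
  \item There is no partition of $[0,1]$ into countably many intervals
    or points such that $W^*$ is differentiable in the interior of each
    interval.
  \item If $\pi_c<b$, the corners of $W^*$ are dense in some interval.
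  \item Suppose that every subsidy is regular, for instance that
    $\beta(\mu_0-\mu_1)\le1/2$. Then $W^*$ is a ratio of affine
    functions near almost every belief if and only if $\pi_c\ge b$.
  \end{enumerate}
\end{corollary}

\begin{IEEEproof}
  Take $\delta$ from Theorem~\ref{thm:whittle}. In a partition as in
  1), every point of $\Sigma\cap(b-\delta,b)$ would be an end point, by
  Theorem~\ref{thm:corners}. This set is uncountable by
  Theorem~\ref{thm:size}. Parts 2) and 3) follow directly from the same
  three theorems.
\end{IEEEproof}

\subsection{Numerical Examples}

Arms 2 and 9 of the ten-armed example in \cite{MMG} have the same
chain, with $\mu_0=0.9$ and $\mu_1=0.1$. Solving the quadratic
equations for $a$ and $b$ gives the following rounded values.
\begin{center}
  \begin{tabular}{c|cc|ccc}
    Arm&$\rho_0$&$\rho_1$&$a$&$b$&$\pi_c$\\ \hline
    2&0.10&0.95&0.110&0.895&0.955\\
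    9&0.35&0.85&0.157&0.874&0.662
  \end{tabular}
\end{center}
For arm 2, $W$ has a closed form near every belief outside a set of
dimension strictly between zero and one. For arm 9, it has a corner in
every subinterval of $[0.663,0.874]$. For both arms
Theorem~\ref{thm:whittle} gives $W^*=W$ on $[0,1]$ when $\beta\le5/8$,
which includes the values $0.3$ and $0.6$ used in \cite{MMG}.

\section{Concluding Remarks}

The calculation begun in \cite{MMG} can be continued to almost every
belief when $\pi_c\ge b$, and to no interval inside $[\pi_c,b]$ when
$\pi_c<b$. In neither case can it be completed by listing cases. The
product \eqref{eq:product} is valid in both.

We have not proved the threshold conjecture of \cite{MMG}. When
$\beta(\mu_0-\mu_1)>1/2$, our description of $W$ transfers to $W^*$
outside the two intervals of Theorem~\ref{thm:whittle} only under the
regularity assumption. We have also not found the exact dimension of
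$\Sigma$ when it is a null set, and we have not treated negative
correlation or action-dependent transitions. In the latter case the
three matrices need not be self-adjoint for a common inner product,
which both Lemma~\ref{lem:nocancel} and Lemma~\ref{lem:density} use.

\appendix

\subsection{Proof of Lemma~\ref{lem:reverse}}

Let $\Pi=\diag(s,1-s)$ and $H=M_2\Pi$. Since
$(1-\mu_0)s=\mu_1(1-s)$, the matrix $H$ is symmetric. Its entries and
its determinant are positive, so it is positive definite. Put
$\langle v,v'\rangle=v^TH^{-1}v'$. Each
$H^{-1}M_i=\Pi^{-1}M_2^{-1}M_i$ is diagonal, so $M_i$ is
self-adjoint. If $x,y\in\Lambda$, then $v_y=M_2v_{y'}$ for some
$y'\in(0,1)$, and
$\langle v_x,v_y\rangle=v_x^T\Pi^{-1}v_{y'}>0$.

\subsection{Proof of Lemma~\ref{lem:few}}

Fix $N$ with $\log(2N)<\epsilon N$. We first show that each
$(x_0,\theta_0)\in\Lambda^2$ has a neighborhood, and a list of $2N$
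policies, with the following property. Every word of length at most $N$
that is admissible for some $(x,\theta)$ in the neighborhood follows a
policy in the list.

Call a word $u$ with $|u|<N$ a \emph{tie} if
$\gamma_u(x_0)=\theta_0$. Choose the neighborhood so small that, for
all other words with $|u|<N$, the sign of $\gamma_u(x)-\theta$ is that
of $\gamma_u(x_0)-\theta_0$. This fixes the action after every word
that is not a tie.

Let $w$ be $(x,\theta)$-admissible, and let $u$ and $uu'$ be two
different ties that are proper prefixes of $w$. The map $\gamma_{u'}$
is an increasing contraction that fixes $\theta_0$. So
$\gamma_{uu'}(x)$ lies between $\gamma_u(x)$ and $\theta_0$. The
beliefs at the successive ties of $w$ therefore form a monotone
sequence, and the action taken at these ties changes at most once. It
is enough to list the policies that take one action at the ties with
$|u|<j$ and the other action at the ties with $|u|\ge j$, for
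$1\le j\le N$. There are at most $2N$ of these.

By compactness, there is a $\delta>0$ such that every product of two
subintervals of $\Lambda$ of $d$-length at most $\delta$ lies in one of
these neighborhoods. Cut $\Lambda$ into $k$ such intervals, and fix a
pair $X,\Theta$ of them. For every word $u$, the box
$\gamma_u(X)\times\Theta$ is again such a product. Denote its list by
$\phi_{u,1},\dots,\phi_{u,2N}$.

Given indices $i_0,i_1,\dots$, define a policy as follows. After $uu'$,
where $|u|=lN$ and $|u'|<N$, it acts as $\phi_{u,i_l}$ does after
$u'$. Any word of length $n$ that is admissible for a point of
$X\times\Theta$ follows one of these policies, as we see by choosing
$i_l$ block by block. Only $\lceil n/N\rceil$ indices matter. In all we
have used at most
\[
  k^2(2N)^{\lceil n/N\rceil}\le2Nk^2e^{\epsilon n}
\]
policies.

\subsection{Proof of Lemma~\ref{lem:jump}}

1) For nonempty $w$, let $\Theta_w$ be the set of $\theta$ such that
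$w$ follows $\phi^S_\theta$ or $\phi^{NS}_\theta$ and
$\fix(w)\le\theta$. Then
\begin{equation}
  F(\theta)=I+\sum_{w:\ \theta\in\Theta_w}\pm\beta^{|w|}M_w ,
  \label{eq:series}
\end{equation}
with the minus sign when $w$ begins with $2$. The set $\Theta_w$ is
defined by one condition, $\theta\ge\fix(u)$ or $\theta<\fix(u)$, for
each nonempty prefix $u$ of $w$. It is therefore an interval with a
right-continuous indicator, and it does not depend on $\beta$.

If $\Theta_w$ is not empty, it contains its left end point, which lies
in $\Lambda$. Deleting the first letter of $w$ then leaves a word in
$\mathcal W_{|w|-1}$. By \eqref{eq:summable}, the sum of
$\beta^{|w|}\|M_w\|$ over all such $w$ is finite. So \eqref{eq:series}
is a series of step functions that converges in variation, uniformly
for $\beta$ bounded away from $1$.

For $\theta<a$, neither policy samples after the first slot, and
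$F=I$. For $\theta\ge b$, both always do, and $F=I$ by
\eqref{eq:mass}.

2) A word $w$ can be a cycle only at $\fix(w)\in\Lambda$. Deleting its
first letter again leaves a word in $\mathcal W_{|w|-1}$, so
\eqref{eq:summable} applies.

3) In a basis that starts with $v_\theta$, the matrices $M_w$ of all
cycles at $\theta$ are upper triangular. By \eqref{eq:deriv}, their
diagonal entries are $p_w(\theta)$ and
$p_w(\theta)\gamma_w'(\theta)$. The derivative at a fixed point is the
same in the log-odds coordinate, so $0<\gamma_w'(\theta)\le\tau$. This
gives $0\le\alpha_j'\le\tau\alpha_j$. Also,
$\alpha_j=\sum\beta^{|w|}p_w(\theta)$ is the expected discount at the
first return to $\theta$ under $\phi^j_\theta$, so $\alpha_j\le\beta$.

4) Write $L_j=L(\phi^j_\theta)$. Let $L_j^-$ be the corresponding
matrix when the rule $\gamma_u(\theta)\le\theta$ is replaced by
$\gamma_u(\theta)<\theta$. Taking left limits in \eqref{eq:series}
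gives $F(\theta-)=L_S^--L_{NS}^-$.

With a given first action, the two rules agree until a cycle is
completed. From then on, the first rule continues as the policy with
matrix $L_S$, and the second as the policy with matrix $L_{NS}^-$. With
$Y=L_S-L_{NS}^-$ we therefore have
\[
  L_S-L_S^-=YR_S,\qquad L_{NS}-L_{NS}^-=YR_{NS}.
\]
Hence $F(\theta)=Y(I-R_{NS})$ and $F(\theta-)=Y(I-R_S)$. The matrix
$I-R_S$ is invertible by part 3), and the claim follows.

\subsection{Proof of Lemma~\ref{lem:nocancel}}

We use Faltings's theorem in the following form \cite{Faltings}. If a
field $\mathbb K$ is finitely generated over $\mathbb Q$, then a curve
of genus at least two over $\mathbb K$ has finitely many
$\mathbb K$-rational points. In particular, if $f\in\mathbb K[x]$ has
degree at least five and no repeated root, then $f(x)$ is a square in
$\mathbb K$ for only finitely many $x\in\mathbb K$.

Take $\mathbb K=\mathbb Q(\mu_0,\mu_1,\rho_0,\rho_1,a)$. We first show
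that $\theta_n=\fix(1^nu)$ lies outside $\mathbb K$ for infinitely many
$n$. Let $v^\perp\in\mathbb K^2$ be nonzero and orthogonal to $v_a$ for
the inner product of Lemma~\ref{lem:reverse}. In the basis
$(v_a,v^\perp)$,
\[
  M_1=\rho(a)\begin{pmatrix}1&0\\0&\xi\end{pmatrix},\qquad
  M_u=\begin{pmatrix}A&B\\C&D\end{pmatrix},
\]
where $\xi=\gamma_1'(a)\in(0,1)$ and all entries lie in $\mathbb K$.

We have $A\ne0$ because $\langle M_uv_a,v_a\rangle>0$. We have $C\ne0$
because $\gamma_u(a)\ne a$. We have $B\ne0$ because
$\langle M_uv^\perp,v_a\rangle=\langle v^\perp,M_{\tilde u}v_a\rangle$
and $\gamma_{\tilde u}(a)\ne a$. Finally, $AD-BC=\det M_u\ne0$.

The characteristic polynomial of $M_{1^nu}=M_uM_1^n$ has discriminant
$\rho(a)^{2n}Q(\xi^n)$, where
\[
  Q(x)=(A-Dx)^2+4BCx .
\]
If $D=0$, then $Q$ has degree one. Otherwise it is a quadratic with
discriminant $16BC(BC-AD)\ne0$. In both cases $Q(0)\ne0$. So $Q(x^5)$
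has degree five or ten and no repeated root. The numbers $\xi^m$ are
distinct, and hence $Q(\xi^{5m})$ is not a square in $\mathbb K$ for
any large $m$. For $n=5m$, the eigenvalue $p_{1^nu}(\theta_n)$ then
lies outside $\mathbb K$, and so $\theta_n\notin\mathbb K$.

Take such an $n$, and suppose that $\fix(w)=\theta_n$. The commutator
of $M_w$ and $M_{1^nu}$ has entries in $\mathbb K$ and annihilates
$v_{\theta_n}$. The two coordinates of this vector are linearly
independent over $\mathbb K$, so the commutator is zero. Taking
adjoints, we find that $M_{\tilde w}$ and $M_{\tilde u1^n}$
commute. The corresponding maps commute and have unique fixed points,
so
\[
  \fix(\tilde w)=\fix(\tilde u1^n)\le\gamma_1^n(b).
\]
If $w$ begins with $2$, then $\tilde w$ ends with $2$, and
$\fix(\tilde w)\ge\gamma_2(a)>a$. Since $\gamma_1^n(b)\to a$, this is
impossible once $n$ exceeds a bound that does not depend on $w$.

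\subsection{Proof of Lemma~\ref{lem:density}}

Using \eqref{eq:deriv}, self-adjointness and \eqref{eq:deriv} again, we
obtain
\begin{align*}
  h(\gamma_i(x))\gamma_i'(x)
  &=\int_\Lambda\frac{\det M_i\;dy}{\langle M_iv_x,v_y\rangle^2}
  =\int_\Lambda\frac{\det M_i\;dy}{\langle v_x,M_iv_y\rangle^2}\\
  &=\int_{\gamma_i(\Lambda)}\frac{dy}{\langle v_x,v_y\rangle^2}.
\end{align*}
Thus $J_i(x)$ is the mass of $\gamma_i(\Lambda)$ under a probability
measure on $\Lambda$ that has a positive density and does not depend on
$i$. The interval $\gamma_2(\Lambda)$ is a proper closed subinterval of
$\Lambda$, so $J_2<1$. The other two images are $[a,\gamma_1(b)]$ and
$[\gamma_0(a),b]$. They have disjoint interiors if $\pi_c\ge b$, and
they leave a gap if $\pi_c>b$. This gives the bounds on $J_0+J_1$.

For $x\in\Lambda$ we have $v_x\ge(1-b)v_a$ in each coordinate. So
$p_w(x)\ge(1-b)p_w(a)$, and
$\gamma_w'(x)\le(1-b)^{-2}\gamma_w'(a)$ by \eqref{eq:deriv}. Since $h$
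is bounded above and away from zero, the bound on the length follows.

\subsection{Proof of Lemma~\ref{lem:slope}}

Let $f$ be convex. Since $p_0'=c=-p_1'$,
\begin{align*}
  (Tf)'={}&c\,[f(\gamma_0)-f(\gamma_1)]\\
  &+p_0\gamma_0'f'(\gamma_0)+p_1\gamma_1'f'(\gamma_1).
\end{align*}
The difference in brackets is $\gamma_0-\gamma_1$ times a number
between $f'(\gamma_1)$ and $f'(\gamma_0)$. So $(Tf)'$ is a combination
of three numbers in that range, with nonnegative weights that do not
depend on $f$. For $f(x)=x$ we have $Tf=\gamma_2$, so the weights add
up to $\mu_0-\mu_1$. Hence
\begin{equation}
  q\,f'(\gamma_1)\le\beta\,(Tf)'\le q\,f'(\gamma_0).
  \label{eq:Tslope}
\end{equation}

Suppose that the slopes of $f$ lie in $[-c/(1-q),0]$. By
\eqref{eq:Tslope}, so do those of $\rho+\beta Tf$. The same holds for
$\eta+\beta f\circ\gamma_2$, and therefore for the maximum of the
two. Value iteration from $f=0$ gives the bounds on $\sigma$, and
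$\sigma$ is nonincreasing because $V$ is convex. Finally,
\eqref{eq:Tslope} gives $V_S'\le-c-q\,\sigma(\gamma_0)$, while
$V_{NS}'=-q\,\sigma(\gamma_2)$. These yield $V_S'\le-c$ and
\eqref{eq:Deltaslope}.

\end{document}
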